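\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\tail}{\overline\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{The Price of Not Knowing the Threshold in Location Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of a translation parameter from $n$ independent samples of a known density on $\R$. The quality of an estimator is its worst-case probability of landing within a threshold $\de$ of the truth. For the Gaussian, one estimator is optimal for every $\de$. We ask what factor in quality is lost, for other densities, by using one estimator for all $\de$. Over all densities this factor is unbounded for each fixed $n$. Over unimodal densities its worst value is $(\log n)^{1+o(1)}$. Every unimodal density has a shift-invariant estimator within a factor $6\log_2n+34$ of optimal at every threshold. On the other hand, for each large $n$ we construct a symmetric unimodal density, within a factor $1\pm n^{-1/5}$ of the Gaussian, for which every estimator loses a factor of at least $c\log n/\log\log n$ at some threshold. This loss occurs where the optimal quality is $n^{-1/20+o(1)}$.
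\end{abstract}

\maketitle

\section{Introduction}

An estimate is often reported before anyone has decided how accurate it needs to be. One would therefore like an estimator that does well however much error is later tolerated. In this paper we determine, up to a doubly logarithmic factor, how far this is possible for the location of a unimodal density.

We work in the setting of Abrams, Ganzell, Landau, Landau, Pommersheim and Zaslow \cite{abrams}. A probability density $f$ on $\R$ is known, and we see independent samples $\x=(x_1,\ldots,x_n)$ from $f(\cdot-\theta)$, with $\theta$ unknown. An \emph{estimator} is a Borel function $e:\R^n\to\R$; a \emph{randomized} estimator may also use independent randomness. For a threshold $\de>0$, the \emph{quality} of $e$ is
$$Q_\de(e)=\inf_\theta\,\Pr\nolimits_\theta\{|e(\x)-\theta|<\de\}.$$
Let $S(\de)$ be the supremum of $Q_\de(e)$ over all randomized estimators. We call $e$ \emph{shift-invariant} if $e(\x+t)=e(\x)+t$, where $t$ is added to every coordinate.

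An estimator with $Q_\de(e)=S(\de)$ for all $\de$ is called \emph{majorizing}. The term is due to Schulman and Vazirani \cite{schulman}, who proved that the sample mean is the unique majorizing estimator for the Gaussian. The idea goes back to Pitman \cite{pitman}. Closely related are Rukhin's description of the families with symmetric unimodal posteriors \cite{rukhin} and Hwang's theory of universal domination \cite{hwang}. Abrams et al.\ go beyond the Gaussian by fixing $\de$. They construct optimal estimators for unimodal densities when $n=1$, and for monotone and smooth log-concave densities for all $n$. In general these estimators change with $\de$.

To measure how far this dependence on $\de$ can be removed, we define the \emph{price}
$$P(f,n)=\inf_e\ \sup_{\de>0}\ \frac{S(\de)}{Q_\de(e)},$$
the infimum being over randomized estimators. The price is $1$ for the Gaussian. It is easy to see that it is at most $2$ for the three families just mentioned, and that without a condition on the shape of $f$ it can be arbitrarily large. Between these lies the case of a unimodal density with many samples. Our main result is that for an absolute constant $c>0$ and all large $n$,
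\begin{equation}\label{main}
c\,\frac{\log n}{\log\log n}\ \le\ \sup_{f\text{ unimodal}}P(f,n)\ \le\ 6\log_2n+34 .
\end{equation}
The density that gives the lower bound depends on $n$. It is symmetric, and its ratio to the Gaussian density tends uniformly to $1$. Thus the existence of a majorizing estimator is unstable, even if one settles for a constant fraction of the optimal quality. The thresholds responsible are ones where $S(\de)$ is small. This is unavoidable: for $0<q<1$, the thresholds with $S(\de)\ge q$ can always be served at a price of $2\lceil\log_2(1/q)\rceil$.

Recent finite-sample work addresses different questions. Gupta, Lee, Price and Valiant \cite{gupta} construct a minimax estimator for a known density and one prescribed success probability. Compton and Valiant \cite{compton} show that for a known unimodal density, and success probabilities above $1/2$, the two-point testing bound on the error is attained up to a constant factor in the error and a logarithmic factor in the sample size. They, and Wang and Gao \cite{wang}, also study adaptation to an unknown density. We know of no earlier bound of either kind in (\ref{main}). Approximate majorization has been studied in resource allocation \cite{goel}, where logarithmic factors also appear.

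Section \ref{Sec:General} recalls the formula for $S(\de)$, and Section \ref{Sec:Examples} treats the two easy cases. Section \ref{Sec:Upper} proves the upper bound in (\ref{main}) with an estimator that is shift-invariant and not randomized. Grouping thresholds by the size of $S(\de)$ is a standard device; the point is that two estimators handle all the infinitely many groups at small thresholds.

In Section \ref{Sec:Lower} we construct the example, by putting a very low inverse square root cusp on top of the Gaussian. The log-likelihood then has logarithmic correlations, and the best guesses for different thresholds lie in different places. The intuition comes from Derrida's generalized random energy model \cite{derrida} and from branching random walks, in which no single line of descent stays near the lead \cite{fang}. The integer moment calculation we use is the usual one for Kahane's multiplicative chaos \cite{kahane}. No results from these theories are needed.

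\section{The general case: optimal quality}\label{Sec:General}

Let $X_0=\{\x\in\R^n:x_1=0\}$, with Lebesgue measure (a unit mass if $n=1$). For each $i$, the differences $(x_j-x_i)_{j\ne i}$ are measure-preserving coordinates on $X_0$. The likelihood is
$$h_\x(t)=f(x_1-t)\cdots f(x_n-t).$$
A shift-invariant estimator may be prescribed freely on $X_0$, and its quality is
\begin{equation}\label{invariant}
Q_\de(e)=\int_{X_0}\int_{e(\x)-\de}^{e(\x)+\de}h_\x(t)\,dt\,d\x .
\end{equation}
The next lemma is the classical averaging argument of Girshick and Savage \cite{girshick}, applied to several thresholds at once.

\begin{lem}\label{Lem:Average}
Given finitely many thresholds $\de_k$ and weights $c_k\ge0$, every randomized estimator satisfies
$$\sum_kc_kQ_{\de_k}(e)\le\int_{X_0}\sup_t\sum_kc_k\int_{t-\de_k}^{t+\de_k}h_\x(s)\,ds\,d\x .$$
\end{lem}

\pf Bound each quality by the average success probability over $\theta\in[-T,T]$. Write the data as $\x+u$ with $\x\in X_0$, so that their density is $h_\x(\theta-u)$. Integrating first in $\theta$, we see that the data with $|u|\le T+A$ contribute at most $(T+A)/T$ times the right side. The remaining data have probability at most $\int_{|x|>A}f$ for each $\theta\in[-T,T]$. Let $T\to\infty$ and then $A\to\infty$. \done

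\begin{dfn}
For a nonnegative function $\phi=\phi_\x(t)$ on $X_0\times\R$, let
$$\|\phi\|_\de=\int_{X_0}\sup_t\int_{t-\de}^{t+\de}\phi_\x(s)\,ds\,d\x .$$
\end{dfn}

This quantity is monotone and subadditive in $\phi$. For $\phi=h$ the supremum is attained for almost every $\x$; here and below we choose maximizers measurably. Lemma \ref{Lem:Average} and (\ref{invariant}) give
$$S(\de)=\|h\|_\de ,$$
and this value is attained by a shift-invariant estimator. It is the number called $S_{\mu,n}(\de)$ in \cite{abrams}. By dominated convergence $S$ is continuous, with limits $0$ at $0$ and $1$ at $\infty$. Cutting an interval into $D$ equal pieces shows that
\begin{equation}\label{subadd}
S(D\de)\le D\,S(\de)\qquad(D=1,2,\ldots).
\end{equation}

\section{Two examples}\label{Sec:Examples}

\subsection{Warm-up: unimodal likelihoods}

An integrable function $f\ge0$ is \emph{unimodal} if each \emph{layer} $\{f\ge y\}$, $y>0$, is an interval. Translating $f$ and changing it on a null set, we may assume that the nonempty layers are closed and contain $0$; we allow $f(0)=\infty$. Let $\ell(y)$ be the length of the layer at height $y$, and put
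$$L_f(t)=\int_0^\infty\min(\ell(y),t)\,dy .$$
Since $f$ is the integral of the indicators of its layers, for every interval $I$ and every $t>0$ we have
\begin{equation}\label{layers}
\int_If\le L_f(|I|),\qquad\int_{-t}^tf\ge L_f(t),\qquad L_f(2t)\le2L_f(t).
\end{equation}

\begin{example}\label{Ex:Two}
If $h_\x$ is unimodal for almost every $\x$, then $P(f,n)\le2$.
\end{example}

\pf Let $e(\x)$ be a mode of $h_\x$. By (\ref{layers}), applied to $h_\x$, the interval of radius $\de$ around $e(\x)$ has at least half the integral of any other interval of that radius. Now use (\ref{invariant}). \done

The hypothesis holds if $f$ is unimodal and $n=1$, if $f$ is log-concave, or if $f$ is supported and decreasing on $[0,\infty)$. So it covers Examples 4.1--4.3 of \cite{abrams}. It can fail for unimodal $f$ as soon as $n\ge2$.

\subsection{Densities with many modes}

\begin{example}\label{Ex:Many}
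For each fixed $n$, the supremum of $P(f,n)$ over all densities is infinite.
\end{example}

\pf Fix $K$, let $\de_k=4^{-k}$, and let $b=\sum_{k=1}^K2^k\mathbf 1_{[2k,\,2k+\de_k]}$. The $k$th bump has mass $2^{-k}$. Any point $t$ is within $1/4$ of at most one bump, say the $j$th, so
\begin{equation}\label{bumps}
\sum_k2^k\int_{t-\de_k}^{t+\de_k}b\le\sum_k2^{k-j}\min(1,2\cdot4^{j-k})\le4 .
\end{equation}
Let $f=\eps b+u$, where $u$ spreads the remaining mass uniformly over $[0,R]$. The estimator $x_1-2k$ shows that $S(\de_k)\ge\eps2^{-k}$.

Apply Lemma \ref{Lem:Average} with $c_k=2^k/\eps$, and expand the product $h_\x$. The terms with two or more factors $\eps b$ have total integral at most $n^2\eps^2$, so they contribute at most $2^{K+1}n^2\eps$. The term with no such factor is at most $R^{-n}$ and vanishes unless all $|x_i|\le R$, so its contribution tends to $0$ as $R\to\infty$. The term with one such factor, in position $i$, is at most $\eps b(x_i-t)R^{1-n}$ and vanishes unless all $x_j-x_i\in[-2K-1,R]$. By (\ref{bumps}) it contributes at most $4(1+(2K+1)/R)^{n-1}$.

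Taking $\eps$ small and then $R$ large, we get $\sum_kQ_{\de_k}(e)/S(\de_k)\le4n+1$ for every $e$. Hence $P(f,n)\ge K/(4n+1)$. \done

\section{The unimodal case: an upper bound}\label{Sec:Upper}

In Example \ref{Ex:Many} each threshold has its own mode. We now show that with only one mode the price is at most logarithmic in $n$.

\begin{lem}\label{Lem:Box}
If $f_1,\ldots,f_n$ are unimodal functions, then
$$\Big\|\prod_if_i(x_i-t)\Big\|_\de\le\sum_iL_{f_i}(2\de)\prod_{j\ne i}\int f_j .$$
\end{lem}

\pf Decomposing into layers, we may assume that $f_i$ is the indicator of an interval of length $\ell_i$. The product is then the indicator of an interval $J_\x$, and $\int_{X_0}|J_\x|\,d\x=\prod\ell_i$. Trimming $2\de$ from the left end of each of the $n$ intervals changes $|J_\x|$ to $(|J_\x|-2\de)_+$. Therefore
$$\int_{X_0}\min(|J_\x|,2\de)\,d\x=\prod_i\ell_i-\prod_i(\ell_i-2\de)_+\le\sum_i\min(\ell_i,2\de)\prod_{j\ne i}\ell_j ,$$
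as required. \done

Let $f$ be a unimodal density with mode $0$, let $n\ge2$, and write $L=L_f$. The estimator $x_1$ shows that $S(\de)\ge L(\de)$. Choose $\tau$ with
$$L(\tau)=\eta:=(4n)^{-3},$$
and put
$$\lambda=\sup\{y:\ell(y)\ge\tau\},\qquad u=\min(f,\lambda),\qquad v=f-u .$$
Both $u$ and $v$ are unimodal. The nonempty layers of $u$ have length at least $\tau$, and $v$ vanishes outside $[-\tau,\tau]$. Moreover $L_v\le L$, $\ \lambda\tau+\int v=\eta$, and $\lambda\de\le L(\de)$ for $\de\le\tau$.

We define two shift-invariant estimators. The first is a cautious version of maximum likelihood. Let $\tilde u(z)=\min_{|s|\le\tau/4}u(z+s)$, let
$$G(\x)=\max_t\prod_i\tilde u(x_i-t),$$
and let $e_0(\x)$ attain the maximum, which exists by upper semicontinuity.

The second guesses that one of the samples fell at the mode. Let $u_-(z)=\min_{|s|\le\tau}u(z+s)$ for $|z|>4\tau$, and $u_-(z)=0$ otherwise. Put
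$$F_i(\x)=\prod_{j\ne i}u_-(x_j-x_i),\qquad F=\max_iF_i,$$
and let $e_1(\x)=x_i$ for an index attaining this maximum.

We have $h_\x(t)\ge G(\x)$ when $|t-e_0(\x)|\le\tau/4$, and $h_\x(t)\ge f(e_1(\x)-t)F(\x)$ when $|t-e_1(\x)|\le\tau$. So for $\de\le\tau$,
\begin{equation}\label{two}
\int_{e_0(\x)-\de}^{e_0(\x)+\de}h_\x\ge\frac\de2\,G(\x),\qquad\int_{e_1(\x)-\de}^{e_1(\x)+\de}h_\x\ge L(\de)F(\x).
\end{equation}
In particular $G$ and $F$ are integrable on $X_0$.

\begin{lem}\label{Lem:Small}
For all $\de\le\tau$,
$$S(\de)\le8\de\int_{X_0}G+4L(\de)\int_{X_0}F .$$
\end{lem}

\pf Substitute $f=u+v$ in the product $h$. Write $h=h^0+h^1+h^2$, collecting the terms with no factor $v$, with one, and with at least two.

The function $h^2_\x(t)$ is at most $\sum_{i<j}v(x_i-t)v(x_j-t)\prod_{k\ne i,j}f(x_k-t)$. Lemma \ref{Lem:Box} gives
$$\|h^2\|_\de\le\binom n2\,n\,L(2\de)\,\eta\le L(\de)/64 .$$

For $h^1$, let $u_+(z)=\max_{|s|\le\tau}u(z+s)$ and $F_i^+=\prod_{j\ne i}u_+(x_j-x_i)$. Then $h^1_\x(t)\le\sum_iv(x_i-t)F_i^+$. An interval of length $2\de$ meets $[x_i-\tau,x_i+\tau]$ for at most one $i$ with $F_i>0$, so
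$$\|h^1\|_\de\le L(2\de)\int_{X_0}\Big(F+\sum_i(F_i^+-F_i)\Big).$$
Working layer by layer, we find $\int u_+\le\int u+2\tau\lambda$ and $\int u_-\ge\int u-10\tau\lambda$. Hence
$$\int_{X_0}(F_i^+-F_i)=\Big(\int u_+\Big)^{n-1}-\Big(\int u_-\Big)^{n-1}\le12n\eta(1+2\eta)^n\le24n\eta .$$
Since $n\ge2$, it follows that $\|h^1\|_\de\le2L(\de)\int F+24L(\de)/64$.

Finally, $h^0_\x$ is the integral over $(y_1,\ldots,y_n)\in(0,\lambda)^n$ of the indicator of the interval $J=\bigcap_i(x_i-\{f\ge y_i\})$. If $|J|\ge\tau$ and $t\in J$, then $J$ contains $[t-\tau/2,t]$ or $[t,t+\tau/2]$. So the intervals with $|J|\ge\tau$ contribute at most $2G(\x)$ to $h^0_\x(t)$, and at most $4\de\int G$ to $\|h^0\|_\de$.

If $0<|J|<\tau$, then the left and right endpoints of $J$ come from different indices $i$ and $j$. For given $y_1,\ldots,y_n$, this confines $x_j-x_i$ to an interval of length $\tau$, and each other $x_k-x_i$ to an interval of length $\ell(y_k)$. Since $\int\ell=1$, these intervals contribute at most $2\de\,n^2\tau\lambda^2\le2n^2\eta L(\de)\le L(\de)/64$ to $\|h^0\|_\de$.

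Altogether $S(\de)\le4\de\int G+2L(\de)\int F+L(\de)/2$. The lemma follows because $L(\de)\le S(\de)$. \done

To combine estimators without randomizing, we use the following form of Lyapunov's convexity theorem \cite{dww}. Given finitely many integrable functions on $\R^{n-1}$, $n\ge2$, and finitely many positive numbers $\alpha_j$ with sum $1$, there is a Borel partition of $\R^{n-1}$ whose $j$th piece carries the fraction $\alpha_j$ of the integral of each function.

\begin{thm}\label{Thm:Upper}
For every unimodal density and every $n$, there is a nonrandomized shift-invariant estimator $e$ such that
$$Q_\de(e)\ge\frac{S(\de)}{6\log_2n+34}\qquad\text{for all }\de>0 .$$
\end{thm}

\pf The case $n=1$ follows from the proof of Example \ref{Ex:Two}, so let $n\ge2$. Put $N=\lceil\log_2(1/\eta)\rceil$ and $M=20+2N\le6\log_2n+34$. For $1\le j\le N$, let $\tau_j$ be the least threshold with $S(\tau_j)=2^{-j}$, and let $s_j$ be a shift-invariant estimator that is optimal for $\tau_j$.

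Apply Lyapunov's theorem to $G$, $F$, and the $N$ integrands in (\ref{invariant}) that give $Q_{\tau_j}(s_j)$. Use the fractions $16/M$, $4/M$, and $N$ copies of $2/M$. On the resulting pieces of $X_0$, let $e$ agree with $e_0$, $e_1$ and $s_1,\ldots,s_N$ respectively.

If $\de\le\tau$, then (\ref{two}) and Lemma \ref{Lem:Small} give
$$Q_\de(e)\ge\frac{16}M\cdot\frac\de2\int G+\frac4M\,L(\de)\int F\ge\frac{S(\de)}M .$$
If $\de>\tau$, then $S(\de)\ge\eta\ge2^{-N}$. Take the least $j\ge1$ with $2^{-j}\le S(\de)$. Then $\tau_j\le\de$, so $Q_\de(e)\ge(2/M)2^{-j}\ge S(\de)/M$. \done

The argument with the $s_j$ does not use unimodality. Choosing at random among $\lceil\log_2(1/q)\rceil$ of them gives the bound stated in the introduction for thresholds with $S(\de)\ge q$.

\section{A nearly Gaussian example}\label{Sec:Lower}

A unimodal density cannot contain the separated bumps of Example \ref{Ex:Many}. We will arrange for the randomness of the sample to produce such bumps in the likelihood.

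Throughout this section $n$ is large. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute.

\subsection{The density}

Let $\gamma$ be the standard Gaussian density and $\tail(z)=\int_z^\infty\gamma$. Set
$$r=n^{-1/2},\qquad w=n^{-11/20},\qquad\eps=n^{-1/5},$$
$$K=\Big\lfloor\frac{\log n}{\log\log n}\Big\rfloor,\qquad m=2K,\qquad a=\sqrt{\frac K{\log n}} .$$
The indices $j,k,l$ will run from $K$ to $m$. The thresholds are $\de_k=w\exp(-k)$, and the cusp truncated at $\de_k$ is
$$g_k(x)=\frac a{\sqrt{2n\gamma(0)\max(|x|,\de_k)}}\ \text{ for }|x|\le w,\qquad g_k(x)=0\ \text{ for }|x|>w .$$
Our density is
\begin{equation}\label{density}
f=Z^{-1}\gamma\exp(g_m),\qquad Z=\int\gamma\exp(g_m).
\end{equation}
It is symmetric and unimodal. Since $\sup g_k\le n^{-9/40+o(1)}$, we have $|f/\gamma-1|\le\eps$ everywhere.

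The sample mean $\bar x$ locates $\theta$ to within about $r$. To do better one can look for the cusp, using the statistics
$$V_k(t)=\sum_{i=1}^ng_k(x_i-t)-n\gamma(0)\int g_k .$$
A linear combination of these has the form $Y=\sum_i\psi(x_i)-n\gamma(0)\int\psi$. For two such combinations we write
$$\ip Y{Y'}=n\gamma(0)\int\psi\psi' .$$

\begin{lem}\label{Lem:Log}
Let $d=\max(\de_j,\de_k,|s-t|)$ and $\log_+=\max(\log,0)$. Then
$$\ip{V_j(s)}{V_k(t)}=a^2\big(\log_+(w/d)+O(1)\big).$$
The left side is nonnegative, and it vanishes if $|s-t|>2w$.
\end{lem}

\pf The left side is $a^2/2$ times the integral of
$$\max(|x-s|,\de_j)^{-1/2}\max(|x-t|,\de_k)^{-1/2}$$
over the points within $w$ of both $s$ and $t$. At every $x$ one of the two maxima is at least $d/2$, and each factor has integral $O(\sqrt d)$ over an interval of length $4d$. So the region $|x-s|\le2d$ contributes $O(1)$, which settles the case $d\ge w/2$.

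On $2d<|x-s|\le w$ the integrand is $|x-s|^{-1}(1+O(d/|x-s|))$, with integral $2\log(w/d)+O(1)$. The condition $|x-t|\le w$ removes a set of length at most $d$, on which the integrand is $O(1/d)$. \done

Call $Y=\sum_i\alpha_iV_{k_i}(t_i)$ \emph{short} if it has at most $\log n$ terms, with $|\alpha_i|\le\log n$ and $|t_i|\le6r$. The next lemma says that short combinations behave like Gaussian variables. We write $\E_0$ for expectation when the samples are drawn from $\gamma$.

\begin{lem}\label{Lem:Gauss}
Let $Y$ and $Y'$ be short.
\begin{enumerate}
\item[(a)] $\log\E_0\exp Y=\ip YY/2+O(\eps)$.
\item[(b)] Draw the samples from $f$, and suppose $\ip YY\ge1$. Up to $O(\eps)$, the probability that $Y$ lies in any given interval is that of a Gaussian with mean $\ip Y{V_m(0)}$ and variance $\ip YY$.
\item[(c)] In the setting of \emph{(b)}, up to $O(\eps)$ in the probability of any rectangle, $\sqrt n\,\bar x$ behaves as a standard Gaussian independent of $Y$. In the same sense $Y$ and $Y'$ are independent, provided $\ip Y{Y'}=0$ and $\ip{Y'}{Y'}\ge1$.
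\end{enumerate}
\end{lem}

\pf The function $\psi$ belonging to $Y$ is supported on a subset of $[-7r,7r]$ of measure at most $2w\log n$, and $\sup|\psi|\le n^{-9/40+o(1)}$. Thus
\begin{equation}\label{sizes}
\int|\psi|\le n^{-31/40+o(1)},\qquad n\int\psi^2\le n^{o(1)},\qquad n\int|\psi|^3\le n^{-9/40+o(1)} .
\end{equation}
On $[-7r,7r]$ we have $\gamma=\gamma(0)(1+O(1/n))$. So $I=\int\gamma\,(\exp\psi-1)$ satisfies
$$nI=n\gamma(0)\int(\psi+\psi^2/2)+O(\eps),\qquad nI^2=O(\eps).$$
Since $\log\E_0\exp Y=n\log(1+I)-n\gamma(0)\int\psi$, this proves (a).

On the same interval, $f=\gamma(0)(1+g_m+O(n^{-9/20+o(1)}))$. For samples from $f$, (\ref{sizes}) therefore gives
$$\E Y=\ip Y{V_m(0)}+O(\eps),\qquad\operatorname{Cov}(Y,Y')=\ip Y{Y'}+O(\eps).$$
The variable $\sqrt n\,\bar x$ has mean $0$ and variance $1+O(\eps)$, and its covariance with $Y$ is $\sqrt n\int x\psi f=O(\eps)$.

We now use the Berry--Esseen theorem in dimensions one and two \cite{bentkus}. It says that if a sum of independent identically distributed centered vectors has identity covariance, then its law differs from the standard Gaussian, on any convex set, by at most $C$ times the sum of the third absolute moments. In each of our cases the covariance matrix has eigenvalues at least $1/2$, and the third moments sum to $O(\eps)$. Changing the mean and covariance of such a Gaussian by $O(\eps)$ changes probabilities by $O(\eps)$. This proves (b) and (c). \done

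There are about $r/\de_k$ distinguishable guesses at threshold $\de_k$. We write
$$H_k=\log\frac r{\de_k}=\frac{\log n}{20}+k,\qquad y_k=a\sqrt{2kH_k},\qquad q_k=\exp\Big(y_k-H_k-\frac{a^2k}2\Big).$$
One should think of $y_k$ as the largest value of $V_k$ among these guesses. Note that $cK\le y_k\le CK$ and $q_k=n^{-1/20+o(1)}$. We will show that $S(\de_k)$ has order $q_k$, and that a single estimator can reach this order for only boundedly many $k$.

\subsection{One threshold at a time}

\begin{lem}\label{Lem:Scan}
For $K\le k\le m$, we have $S(\de_k)\ge c\,q_k$.
\end{lem}

\pf Let $D\ge100$ be a large absolute integer constant. The constants in $O(\cdot)$ below do not depend on $D$. Consider the estimator that maximizes $V_k(t)$ over the points of the lattice $D\de_k\Z$ within $3r$ of $\bar x$.

To bound its success probability at $\theta$, translate the data and the lattice by $-\theta$. The samples now come from $f$. Let $t_0$ be a point of the translated lattice nearest to $0$. Put
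$$\sigma^2=\ip{V_k(t)}{V_k(t)},\qquad b(t)=\ip{V_k(t)}{V_m(0)} .$$
By Lemma \ref{Lem:Log}, $\sigma^2=a^2(k+O(1))\to\infty$ and $b(t_0)=a^2(k+O(\log D))$, while $b(t)\le b(t_0)+O(a^2)$ at every lattice point.

Define $z$ by $\tail(z)=\exp(-H_k)$. Then $z=\sqrt{2H_k}\,(1+O(\log H_k/H_k))$, and $\log H_k/H_k=O(1/K)$, so $\sigma z=y_k+O(1)$. Let $A_t$ be the event $V_k(t)>\sigma z$, and set
$$\beta=b(t_0)/\sigma,\qquad z'=z-\beta,\qquad\rho=\tail(z').$$
Lemma \ref{Lem:Gauss}(b) gives $\Pr(A_{t_0})=\rho+O(\eps)$. Also
\begin{equation}\label{rho}
\rho=\int_z^\infty\gamma(x)\exp(\beta x-\beta^2/2)\,dx\ge\exp(-H_k+\beta z-\beta^2/2)\ge D^{-C}q_k ,
\end{equation}
because $\beta z=y_k+O(\log D)$ and $\beta^2=a^2k+O(\log D)$. Since $\beta=o(z)$, we have $\sigma z'\ge cK$ and $z'^2/k\to\infty$.

If $A_{t_0}$ occurs, the estimator returns $t_0$ unless $|\bar x|>2r$ or $A_t$ occurs at another lattice point in $[-5r,5r]$. There are at most $11\exp(H_k)/D$ such points. We bound these possibilities in turn. By Lemma \ref{Lem:Gauss}(c),
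$$\Pr(A_{t_0},\,|\bar x|>2r)=2\tail(2)\rho+O(\eps)\le\rho/20+O(\eps).$$
If $|t-t_0|>3w$, then $b(t)=0$ and $\ip{V_k(t)}{V_k(t_0)}=0$, so
$$\Pr(A_{t_0}\cap A_t)=\rho\exp(-H_k)+O(\eps).$$

Suppose instead that $|t-t_0|=iD\de_k\le3w$ with $i\ge1$, and let $Y=V_k(t)+V_k(t_0)$. For $D$ large, Lemma \ref{Lem:Log} gives
$$2\sigma^2\le\ip YY=4\sigma^2-2a^2\big(\log(iD)+O(1)\big)\le4\sigma^2\Big(1-\frac{\log(iD)}{4k}\Big).$$
Consequently, again for $D$ large,
$$\frac{2\sigma z-b(t)-b(t_0)}{\sqrt{\ip YY}}\ge z'\Big(1-\frac Ck\Big)\Big(1+\frac{\log(iD)}{8k}\Big)\ge z'\Big(1+\frac{\log(iD)}{10k}\Big).$$
Since $\tail(z'+x)\le\tail(z')\exp(-z'x)$ for $x\ge0$, we obtain
$$\Pr(A_{t_0}\cap A_t)\le\Pr(Y>2\sigma z)\le\rho\,(iD)^{-z'^2/(10k)}+O(\eps).$$
The main terms here sum over $i$ to $o(\rho)$.

The errors $O(\eps)$ add up to at most $n^{-3/20+o(1)}$, which is $o(\rho)$ by (\ref{rho}). So for every $\theta$ the estimator returns $t_0$ with probability at least $(1-1/20-11/D-o(1))\rho\ge\rho/2$. Hence $S(D\de_k)\ge\rho/2$, and the lemma follows from (\ref{subadd}) and (\ref{rho}). \done

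\subsection{All thresholds at once}

The likelihood ratio of $n$ samples from $f(\cdot-\theta)$ to $n$ samples from $\gamma$ is
\begin{equation}\label{ratio}
\exp(n\theta\bar x-n\theta^2/2)\,W(\theta),\qquad\text{where }\ W(\theta)=\frac{\exp V_m(\theta)}{\E_0\exp V_m(0)} .
\end{equation}
By Lemmas \ref{Lem:Log} and \ref{Lem:Gauss}(a), $W(\theta)\le C\exp(V_m(\theta)-a^2m/2)$. We measure the value of the guess $t$ at threshold $\de_k$ by
$$R_k(t)=\frac1{rq_k}\int_{t-\de_k}^{t+\de_k}W(s)\,ds .$$
The following lemma is the heart of the example. It says that no guess is valuable at two well-separated thresholds.

\begin{lem}\label{Lem:Pair}
Let $p_0=(\log\log n)/9$. For $K\le j\le k\le m$,
$$\Big(\E_0\sup_{|t|\le2r}\big(R_j(t)R_k(t)\big)^{p_0}\Big)^{1/p_0}\le C\exp\Big(-\frac{k-j}{30}\Big).$$
\end{lem}

\pf Put
$$p=\sqrt{\frac{2H_k}{a^2(3j+k)}},\qquad N=\lceil2p\rceil .$$
Since $4K\le3j+k\le8K$, we have $1/\sqrt{80}\le pa^2\le1/\sqrt{40}+o(1)$. Thus $p\ge p_0$, and it suffices to prove the bound with $p$ in place of $p_0$. Also $p=O(\log\log n)$, and
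\begin{equation}\label{charge}
(N+2p)\,a^2\le2/3 .
\end{equation}

Fix $t\in[-2r,2r]$. For $l\in\{j,k\}$ we separate the fluctuations at scales finer than $\de_l$. For $|s-t|\le2\de_l$ let $\Delta_l(s)=V_m(s)-V_l(t)$, and set
$$U_l=\frac1{4\de_l}\int_{t-2\de_l}^{t+2\de_l}\exp\Big(\Delta_l(s)-\tfrac12\ip{\Delta_l(s)}{\Delta_l(s)}\Big)ds .$$
By Lemma \ref{Lem:Log}, $\ip{\Delta_l(s)}{\Delta_l(s)}=a^2(m-l+O(1))$. Since $rq_l=\de_l\exp(y_l-a^2l/2)$, we get
\begin{equation}\label{split}
R_l(t')\le C\exp\big(V_l(t)-y_l\big)\,U_l\qquad\text{whenever }|t'-t|\le\de_k .
\end{equation}

Let $Y=p\,(V_j(t)+V_k(t))$. Then $\ip YY=p^2a^2(3j+k+O(1))=2H_k+O(p)$, so
\begin{equation}\label{tilt}
\E_0\exp Y\le C^p\exp(H_k).
\end{equation}
Let $\E'$ denote expectation for the probability measure obtained by weighting the Gaussian samples by $\exp Y/\E_0\exp Y$.

\medskip
{\bf Claim.} For $l\in\{j,k\}$, we have $\E'U_l^N\le C^N$.
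\medskip

Write $U_l^N$ as an average over points $s_1,\ldots,s_N\in[t-2\de_l,t+2\de_l]$. The combination $Y+\sum_i\Delta_l(s_i)$ is short. By Lemma \ref{Lem:Gauss}(a), $\E'U_l^N$ is therefore the average of
$$\exp\Big(\sum_{i<i'}\ip{\Delta_l(s_i)}{\Delta_l(s_{i'})}+\sum_i\ip{\Delta_l(s_i)}Y+O(\eps)\Big).$$
Lemma \ref{Lem:Log} gives
$$\ip{\Delta_l(s)}{\Delta_l(s')}\le a^2\Big(\log\frac{4\de_l}{|s-s'|}+C\Big),\qquad\ip{\Delta_l(s)}Y\le2pa^2\Big(\log\frac{4\de_l}{|s-t|}+C\Big).$$
By (\ref{charge}), the quantity being averaged is at most
$$C^N\prod_{i<i'}\Big(\frac{4\de_l}{|s_i-s_{i'}|}\Big)^{a^2}\prod_i\Big(\frac{4\de_l}{|s_i-t|}\Big)^{2pa^2}.$$
Average over $s_N$, then $s_{N-1}$, and so on. Each base is at least $1$, and the factors involving any one variable have total exponent at most $2/3$. The average over $s$ of $(4\de_l/|s-s'|)^{2/3}$ is at most $C$ for every $s'$. So by H\"older's inequality each step costs a factor of at most $C$, which proves the claim.

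By the claim and the Cauchy--Schwarz inequality, $\E'(U_jU_k)^p\le C^p$. Together with (\ref{split}) and (\ref{tilt}), this gives
$$\E_0\sup_{|t'-t|\le\de_k}\big(R_j(t')R_k(t')\big)^p\le C^p\exp\big(H_k-p(y_j+y_k)\big).$$
At most $5\exp(H_k)$ such intervals cover $[-2r,2r]$. Summing over them and taking $p$th roots, we obtain the bound
$$C\exp(2H_k/p-y_j-y_k)=C\exp\Big(a\sqrt{2H_k(3j+k)}-y_j-y_k\Big).$$

The exponent on the right equals
$$-a\sqrt{2H_k}\,\big(\sqrt j+\sqrt k-\sqrt{3j+k}\big)+a\sqrt{2j}\,\big(\sqrt{H_k}-\sqrt{H_j}\big).$$
The second term is $O(a^2(k-j))$, and $a\to0$. In the first term, $a\sqrt{2H_k}\ge\sqrt{K/10}$ and
$$\sqrt j+\sqrt k-\sqrt{3j+k}=\frac{2\sqrt j\,(k-j)}{(\sqrt j+\sqrt k)(\sqrt j+\sqrt k+\sqrt{3j+k})}\ge\frac{k-j}{8\sqrt K}.$$
As $8\sqrt{10}<26$, the exponent is at most $-(k-j)/30$ for large $n$. \done

The lower bound in (\ref{main}) now follows.

\begin{thm}\label{Thm:Lower}
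There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$. The density $f$ in \emph{(\ref{density})}, which depends on $n$, is symmetric and unimodal and satisfies $|f/\gamma-1|\le n^{-1/5}$. Every randomized $n$-sample estimator $e$, shift-invariant or not, satisfies
$$\sum_{k=K}^{2K}\frac{Q_{\de_k}(e)}{S(\de_k)}\le C .$$
In particular $P(f,n)\ge c\log n/\log\log n$. At these thresholds $S(\de_k)=n^{-1/20+o(1)}$.
\end{thm}

\pf Let
$$\Gamma=\max_{j\le k}\ \exp\Big(\frac{k-j}{30}\Big)\sup_{|t|\le2r}R_j(t)R_k(t).$$
There are at most $(\log n)^2$ pairs $(j,k)$, and $(\log n)^{2/p_0}=\exp(18)$. So Lemma \ref{Lem:Pair} gives $\E_0\Gamma\le(\E_0\Gamma^{p_0})^{1/p_0}\le C$.

Given $t\in[-2r,2r]$, let $l$ maximize $R_l(t)$. For every $k$,
$$R_k(t)^2\le R_k(t)R_l(t)\le\Gamma\exp(-|k-l|/30).$$
Summing a geometric series, we get $\sum_kR_k(t)\le C\sqrt\Gamma$ for all $|t|\le2r$.

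Now bound each $Q_{\de_k}(e)$ by the average success probability over $\theta\in[-r,r]$, and use (\ref{ratio}). For these $\theta$, the first factor in (\ref{ratio}) is at most $\exp(\sqrt n\,|\bar x|)$, and a guess outside $[-2r,2r]$ never succeeds. Therefore
\begin{align*}
\sum_k\frac{Q_{\de_k}(e)}{q_k}&\le\E_0\Big[\exp(\sqrt n\,|\bar x|)\sup_{|t|\le2r}\sum_kR_k(t)\Big]\\
&\le C\big(\E_0\exp(2\sqrt n\,|\bar x|)\big)^{1/2}(\E_0\Gamma)^{1/2}\le C ,
\end{align*}
since $\sqrt n\,\bar x$ is standard Gaussian under $\E_0$.

This bound and Lemma \ref{Lem:Scan} show that $c\,q_k\le S(\de_k)\le Cq_k$, and they give the inequality in the statement. The sum has $K+1$ terms, so one of them is at most $C/(K+1)$. \done

Allowing the estimator a constant multiple of the threshold does not remove the loss. By (\ref{subadd}), for each positive integer $D$ and each estimator $e$, some $\de=\de_k/D$ satisfies $Q_{D\de}(e)\le(CD/K)\,S(\de)$.

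We have not determined whether the factor $\log\log n$ in (\ref{main}) is necessary. In our argument it arises because the estimator can inspect the sample and serve whichever threshold happens to look most promising. We control this choice with moments of order $\log\log n$, and that limits the number of thresholds we can use.

\end{document}
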